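\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\aff}{\mathrm{aff}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textsf{Approximating the Radius of Robust Feasibility of Adjustable Linear Conic Programs via Affine Decision Rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The radius of robust feasibility measures how much data uncertainty a conic program can tolerate. When some decisions may wait for part of the data, this radius is defined by an optimization over arbitrary functions. We ask how much of it is lost by using only affine functions. Suppose that the recourse matrix is fixed, that each row of the remaining data ranges over a ball, and that the cone has a logarithmically homogeneous self-concordant barrier with parameter $\nu$. We prove that the loss is a factor $O(\sqrt{\nu}\log 2\nu)$, whatever the dimensions, the number of stages and the rows observed by each decision. Under strict feasibility and bounded recourse, a randomized algorithm finds such an affine rule by solving polynomially many convex subproblems. The factor is optimal up to the logarithm. Affine rules can lose a constant multiple of $\sqrt\nu$. Moreover, for cones given by a barrier routine, approximating the radius within a small constant multiple of $\sqrt{\nu}$ is NP-hard, even without recourse.
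\end{abstract}

\section{Introduction}

We study the linear conic program with recourse
\[
(P)\qquad \min_{x\in\R^n,\ v\in\R^p}\ c^Tx\quad\text{s.t.}\quad Ax+b+Bv\in-K,
\]
where $K\subset\R^m$ is a closed pointed convex cone with nonempty interior. We measure the complexity of $K$ by the parameter $\nu$ of a logarithmically homogeneous self-concordant barrier, called a \emph{$\nu$-barrier} for short. This parameter can be far smaller than $m$. The standard cases are as follows.

\begin{description}
\item[\textrm{(SDPs)}] For the positive semidefinite cone $S^q_+$, one has $m=q(q+1)/2$ and $\nu=q$.
\item[\textrm{(SOCPs)}] For a product of $k$ second-order cones of any dimensions, $\nu=2k$.
\item[\textrm{(LPs)}] For a polyhedral cone with $k$ facets, $\nu=k$.
\end{description}

\noindent(\textbf{Uncertainty sets}) As in Goberna, Jeyakumar and Li \cite{GJL}, the $i$th row $(a_i,b_i)$ of $[A\mid b]$ ranges over the Euclidean ball $\mathcal U_{r_i}$ of radius $r_i\ge0$ centered at the $i$th row of a nominal matrix $[\overline A\mid\overline b]$. The recourse is \emph{fixed}, that is, $B$ is known exactly.

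\medskip
\noindent(\textbf{Information}) The vector $x$ is chosen in advance. The variable $v_j$ may be any function of the rows indexed by a given set $I_j\subseteq\{1,\dots,m\}$. Empty sets give static robust optimization. Nested sets describe multi-stage problems, and non-nested sets describe decentralized ones.

\medskip
The \emph{radius of robust feasibility} (RRF) is the supremum of the common radii of the balls for which the constraint can be guaranteed. In the static case, it was studied for linear programs in \cite{GJLV} and for mixed-integer programs in \cite{LST}. The paper \cite{GJL} asks how to compute it for a general cone and gives lower and upper bounds. Their ratio is $\sqrt{m-1}+1$ for a second-order cone and $q^{3/2}(q+1)/2$ for $S^q_+$. For the static semidefinite problem, the matrix cube theorem \cite{BN} yields a constant factor, but it covers neither general cones nor nonlinear recourse.

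For $K=\R^m_+$, waiting for the data is of no use, because one scenario is the worst for all rows at once; see \cite{BGGN}. For other cones, the radius can depend strongly on the sets $I_j$ (Example \ref{ex:soc}). The question of \cite{GJL} therefore extends to a whole family of radii.

The usual way to handle recourse is to restrict it to affine functions of the observed data \cite{BGGN}, \cite[Chapter 14]{BEN}. The guarantees for this restriction that we know of need special structure. Affine rules are optimal for a class of one-dimensional multi-stage problems \cite{BIP}, and for decentralized problems with one quadratic criterion under Gaussian \cite{Radner} or worst-case \cite{GBR} disturbances. The closest result is due to Bertsimas and Goyal \cite{BG}. For two-stage linear covering problems with $m$ uncertain right-hand sides, under sign conditions, affine rules increase the cost by a factor $O(\sqrt m)$, and the exponent is sharp. Better bounds hold for budgeted uncertainty \cite{EG}. Here the loss is measured by the size of the uncertainty, as in the tightness factors of \cite{BEN}. Put
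\[
\Theta(\nu):=40\sqrt{\nu+3}\,\log_2(4\nu+12).
\]
Our contributions are the following.

\begin{description}
\item[(i)] For every cone with a $\nu$-barrier and all sets $I_j$, affine rules lose at most the factor $\Theta(\nu)$ in the RRF (Theorem \ref{th:main}). The same holds for general interval uncertainty. For bounded Borel rules and an intersection of $k$ concentric ellipsoids or slabs, an extra factor $O(\sqrt{\log 2k})$ suffices (Theorem \ref{th:sets}).
\item[(ii)] Under strict feasibility and bounded recourse, we compute a decision and an affine rule that come within the factor $\Theta(\nu)$ of the RRF, with probability at least $0.9$. The method solves polynomially many convex subproblems (Theorem \ref{th:alg}).
\item[(iii)] The order $\sqrt\nu$ cannot be lowered for affine rules (Example \ref{ex:sharp}). For cones given by a barrier routine, it cannot be lowered for any polynomial-time estimate of the RRF unless $\mathrm{P}=\mathrm{NP}$ (Theorem \ref{th:hard}).
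\end{description}

Several ingredients are classical. Linearization against a Gaussian vector underlies Radner's theorem \cite{Radner} and Maurey's extension theorem \cite{Maurey}. Signs of correlated Gaussians are used as in Nesterov's $\pi/2$ theorem \cite{Nes98}, and Lemma \ref{lem:pisier} is Pisier's $K$-convexity estimate \cite{Pisier}. The new steps are a potential built from the barrier and a procedure that gradually increases the Gaussian covariance. Together they turn average-case bounds into one rule that is feasible in every scenario.

Section 2 defines the radii and reduces the problem to a model system. Section 3 proves the bounds. Section 4 treats computation, and Section 5 lists open questions. The hardness proof is in the appendix.

\section{Preliminaries and Adjustable Radius of Robust Feasibility}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_F$ for the Frobenius norm, $1_m$ for the vector of ones, and $K^*$ for the dual cone. The symbol $g_\Sigma$ denotes a centered Gaussian vector with covariance $\Sigma$.

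Let $\Phi$ be a $\nu$-barrier for $K$. Thus $\Phi$ is a convex $C^3$ function on $\inte K$ that tends to $+\infty$ at the boundary and satisfies
\[
\Phi(ts)=\Phi(s)-\nu\ln t,\qquad |\nabla^3\Phi(s)[\xi,\xi,\xi]|\le2\|\xi\|_s^3,\qquad\text{where }\|\xi\|_s^2:=\xi^T\nabla^2\Phi(s)\xi .
\]
Its Hessian is positive definite, $\nu\ge1$, and parameters add under products of cones. We use the following standard facts, where $s\in\inte K$; see \cite[Chapter 2]{NN} and \cite[Chapter 5]{Nes18}.

\begin{description}
\item[\textrm{(B1)}] If $\|\xi\|_s\le1$, then $s+\xi\in K$. Hence $|\lambda^T\xi|\le\|\xi\|_s\,\lambda^Ts$ for all $\xi$ and all $\lambda\in K^*$.
\item[\textrm{(B2)}] One has $-\nabla\Phi(s)^Ts=\nu$, and $\|\xi\|_s\le-\nabla\Phi(s)^T\xi$ for $\xi\in K$. In particular, $\Phi$ is nonincreasing along directions in $K$.
\item[\textrm{(B3)}] A self-concordant function $f$ satisfies $f(h+\xi)\ge f(h)+\nabla f(h)^T\xi+a-\ln(1+a)$, where $a=(\xi^T\nabla^2f(h)\xi)^{1/2}$.
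\item[\textrm{(B4)}] If a self-concordant function with positive definite Hessian is minimized over some of its variables and the minimum is attained, the result is self-concordant. Its Hessian form is the partial minimum of the original Hessian form at the minimizer.
\end{description}

\begin{definition}[\textbf{Adjustable and affine radii}]
For $r\in\R^m_+$, let $F_r^{\adj}$ be the set of $x\in\R^n$ for which there are functions $v_j$ of the rows indexed by $I_j$ such that
\[
Ax+b+Bv(A,b)\in-K\qquad\text{whenever }(a_i,b_i)\in\mathcal U_{r_i},\ i=1,\dots,m.
\]
Define $F_r^{\aff}$ in the same way with affine functions $v_j$. The \emph{adjustable} and \emph{affine} RRF are
\[
\rho^{\adj}:=\sup\{\alpha\ge0:F^{\adj}_{\alpha1_m}\ne\emptyset\},\qquad
\rho^{\aff}:=\sup\{\alpha\ge0:F^{\aff}_{\alpha1_m}\ne\emptyset\}.
\]
\end{definition}

We assume that the nominal problem is feasible. If $B=0$, both radii equal the RRF of \cite{GJL}.

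\begin{example}[\textbf{Information changes the radius}]\label{ex:soc}
Let $K=\{s:s_m\ge\|(s_1,\dots,s_{m-1})\|\}$, $\overline A=0$, $\overline b=(0,\dots,0,-1)$ and $Bv=(v,0)$. If all $I_j$ are empty, then $x=0$ and $v=0$ are optimal, and the radius is $1/(\sqrt{m-1}+1)$. If $I_j=\{j\}$, the rule $v_j=-b_j$ attains the radius $1$. So constant rules can lose an unbounded factor although $\nu=2$.
\end{example}

It is convenient to work with the \emph{model system}
\begin{equation}\label{eq:model}
s(z):=y+Dz+Bv(z)\in K,\qquad v(z)=\big(v_1(P_1z),\dots,v_p(P_pz)\big),
\end{equation}
where $y\in\R^m$, $D\in\R^{m\times d}$, and the $P_j$ are linear maps on $\R^d$. Given a convex body $Z=-Z$ in $\R^d$, a rule $v$ is \emph{feasible at level $\alpha$} if \eqref{eq:model} holds for all $z\in\alpha Z$. We speak of \emph{interval uncertainty} if $Z=[-1,1]^d$ and each $P_j$ selects a subset of the coordinates. Put
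\[
L:=B\R^p,\qquad \mathcal S:=\{D+BY:\text{ row $j$ of $Y$ vanishes on }\ker P_j\text{ for each }j\}.
\]
The slacks of affine rules are exactly the maps $s(z)=u+Sz$ with $u\in y+L$ and $S\in\mathcal S$.

\begin{proposition}[\textbf{Reduction to interval uncertainty}]\label{prop:red}
Fix $x$ and $r$, and let $w=(x,1)$. Consider \eqref{eq:model} with $y=-(\overline Ax+\overline b)$, $D=-\|w\|\operatorname{diag}(r)$, recourse matrix $-B$, $Z=[-1,1]^m$ and $P_jz=(z_i)_{i\in I_j}$.
\begin{itemize}
\item[\rm(a)] If $x\in F_r^{\adj}$, then some rule is feasible at level $1$.
\item[\rm(b)] If some affine rule is feasible at level $\alpha$, then $x\in F^{\aff}_{\alpha r}$.
\end{itemize}
\end{proposition}

\begin{proof}
A perturbation $\Delta_i$ of the $i$th row changes $(Ax+b)_i$ by $\Delta_i^Tw$. For (a), restrict the given rule to the perturbations $\Delta_i=z_ir_iw/\|w\|$. For (b), substitute $z_i=\Delta_i^Tw/(r_i\|w\|)$ in the given rule, with $z_i=0$ if $r_i=0$.
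\end{proof}

\section{Bounds for the Adjustable Radius of Robust Feasibility}

The bounds rest on three lemmas about the model system. In these lemmas we assume
\begin{equation}\label{eq:reg}
L\cap K=\{0\},\qquad (y+L)\cap\inte K\ne\emptyset .
\end{equation}
This assumption is removed in the proof of Theorem \ref{th:main}.

By \eqref{eq:reg}, $y\notin L$ and $(y+L)\cap K$ is compact. Let $V:=\R y+L$, and let $\ell$ be the linear functional on $V$ that equals $1$ on $y+L$. Let $u_0$ minimize $\Phi$ on $(y+L)\cap\inte K$, and choose coordinates in $\R^m$ so that $\nabla^2\Phi(u_0)=I$. Optimality of $u_0$ and (B2) give $-\nabla\Phi(u_0)^Tu=\nu\ell(u)$ for $u\in V$. Hence $\|u\|\le\nu\ell(u)$ on $V\cap K$. The formula
\[
N(h):=\min\{\ell(u):u\in V,\ u\pm h\in K\}
\]
defines a norm on $\R^m$, and
\begin{equation}\label{eq:norms}
\|h\|/\nu\le N(h)\le\|h\|.
\end{equation}
Indeed, $u=\|h\|u_0$ is admissible by (B1). By (B2), every admissible $u$ satisfies $2\|h\|\le\|u+h\|+\|u-h\|\le2\nu\ell(u)$.

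\begin{definition}[\textbf{Barrier potential}]
For $h\in\R^m$, let
\begin{equation}\label{eq:f}
f(h):=\min_{u\in V}\big\{\Phi(u+h)+\Phi(u-h)+2\nu\ell(u)\big\}-2\Phi(u_0)-2\nu,
\end{equation}
with $\Phi=+\infty$ outside $\inte K$. Denote the minimizer by $u(h)$, and put $\tau(h):=\ell(u(h))$.
\end{definition}

\begin{lemma}[\textbf{Properties of the potential}]\label{lem:f}
The minimizer $u(h)$ exists, is unique and lies in $\inte K$. Moreover:
\begin{itemize}
\item[\rm(a)] $0\le2\nu\big(\tau(h)-1-\ln\tau(h)\big)\le f(h)\le2\nu N(h)$. In particular, $\tau(h)\le2+2\|h\|$.
\item[\rm(b)] The function $f$ is convex, $\|\nabla f\|\le2\nu$, $\|\nabla^2f\|\le4\nu^2$, and $\nabla^2f$ is $16\nu^3$-Lipschitz.
\item[\rm(c)] Let $h$ be any integrable random vector, $\bar u=\E u(h)$ and $\bar H=\E\nabla^2f(h)$. If $\xi^T\bar H\xi\le1$, then $\bar u+\xi\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
If $u\in V$ and $u\pm h\in\inte K$, then $u\in\inte K$ and
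\[
\Phi(u+h)+\Phi(u-h)\ge2\Phi(u)\ge2\Phi(u_0)-2\nu\ln\ell(u).
\]
So the strictly convex objective in \eqref{eq:f} is coercive and has a unique minimizer. The lower bound in (a) and $f(0)=0$ also follow. Since $\Phi$ is nonincreasing along $K$,
\begin{equation}\label{eq:lip}
f(h+\xi)\le f(h)+2\nu N(\xi).
\end{equation}
Together with \eqref{eq:norms} and $\ln\tau\le\tau/2$, this completes (a).

By (B4), $f$ is self-concordant on $\R^m$. Writing $|\xi|_h^2:=\xi^T\nabla^2f(h)\xi$, we have
\begin{equation}\label{eq:schur}
|\xi|_h^2=\min_{u'\in V}\big\{\|u'+\xi\|^2_{u(h)+h}+\|u'-\xi\|^2_{u(h)-h}\big\}.
\end{equation}
The gradient bound follows from \eqref{eq:lip}. By (B3) and \eqref{eq:lip}, for $t>0$,
\[
2t|\xi|_h-2\ln(1+t|\xi|_h)\le f(h+t\xi)+f(h-t\xi)-2f(h)\le4\nu t\|\xi\|.
\]
Letting $t\to\infty$ gives $|\xi|_h\le2\nu\|\xi\|$. Self-concordance then bounds the norm of $\nabla^3f$ by $2(2\nu)^3$, which proves (b).

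For (c), let $\lambda\in K^*$ and let $u'$ attain the minimum in \eqref{eq:schur}. Applying (B1) to both terms of $2\xi=(u'+\xi)-(u'-\xi)$ yields $|\lambda^T\xi|\le|\xi|_h\,\lambda^Tu(h)$ for every $h$. Take square roots, then expectations, and use the Cauchy--Schwarz inequality:
\[
|\lambda^T\xi|\le\big(\E|\xi|_h\big)\,\lambda^T\bar u\le(\xi^T\bar H\xi)^{1/2}\,\lambda^T\bar u\le\lambda^T\bar u .
\]
Hence $\bar u+\xi\in K^{**}=K$.
\end{proof}

The next lemma is Pisier's estimate \cite[Chapter 2]{Pisier} for the norm $N$. To fix the constant, we recall the proof by Bernstein's inequality from \cite{BM}. Put
\[
\kappa:=3\log_2(4\nu).
\]
For $g=g_\Sigma$ with $\Sigma\succ0$, the \emph{regression matrix} of $\sigma(g)$ on $g$ is $R=\E[\sigma(g)g^T]\Sigma^{-1}$. Thus $Rg$ is the orthogonal projection of $\sigma(g)$ onto the linear functions of $g$.

\begin{lemma}[\textbf{Gaussian linearization}]\label{lem:pisier}
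If $\sigma:\R^d\to\R^m$ is Borel and $N(\sigma(g))\le1$ almost surely, then $\E\|Rg\|^2\le\nu^2$ and $\E N(Rg)\le\kappa$.
\end{lemma}

\begin{proof}
Let $\sigma=\sum_{j\ge0}\sigma_j$ be the Hermite expansion by degree, so that $\sigma_1(g)=Rg$. By \eqref{eq:norms} and orthogonality, $\E\|\sigma_j(g)\|^2\le\nu^2$ for all $j$. Let $g'$ be an independent copy of $g$. Mehler's formula
\[
\sum_j\theta^j\sigma_j(g)=\E\big[\sigma(\theta g+\sqrt{1-\theta^2}\,g')\mid g\big]
\]
shows that, almost surely, the left side has $N$-norm at most $1$ for all rational $\theta\in[-\frac12,\frac12]$.

Bernstein's inequality says that a real polynomial $Q$ of degree at most $l$ satisfies $|Q'(0)|\le2l\max_{|\theta|\le1/2}|Q(\theta)|$. By duality, it holds in every normed space. Apply it to $Q(\theta)=\sum_{j\le l}\theta^j\sigma_j(g)$ with $l=\lceil\log_2(2\nu)\rceil$. This gives
\[
\E N(Rg)\le2l\Big(1+\sum_{j>l}2^{-j}\E\|\sigma_j(g)\|\Big)\le2l(1+\nu2^{-l})\le3l\le\kappa.\qedhere
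\]
\end{proof}

Lemma \ref{lem:pisier} produces a matrix that depends on $\Sigma$ and is good only on average. The following procedure removes both defects.

Let $\mathcal T$ be a nonempty compact convex set of $m\times d$ matrices with $\|S\|_F\le\nu$. Let $\mathcal W\subset S^d_+$ be compact and convex with $I\in\mathcal W$, and put $\delta=\max_{X\in\mathcal W}\Tr X$. Define
\[
\phi(\Sigma,S):=\E f(Sg_\Sigma)+\frac{\|S\|_F^2}{100\nu},\qquad
W(\Sigma,S):=S^T\,\E[\nabla^2f(Sg_\Sigma)]\,S .
\]
Fix an integer $M$ and start from $\Sigma_0=I/2$. For $k=0,\dots,M$:
\begin{enumerate}
\item Choose $S_k\in\mathcal T$ with $\phi(\Sigma_k,S_k)\le\Gamma_k+M^{-2}$, where $\Gamma_k:=\min_{S\in\mathcal T}\phi(\Sigma_k,S)$.
\item Put $W_k:=W(\Sigma_k,S_k)$ and $\omega_k:=\max_{X\in\mathcal W}\Tr(W_kX)$. Choose $X_k\in\mathcal W$ with $\Tr(W_kX_k)\ge\omega_k-0.1$.
\item Put $\Sigma_{k+1}:=\Sigma_k+X_k/(2M)$.
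\end{enumerate}

\begin{lemma}[\textbf{From averages to the worst case}]\label{lem:cont}
Suppose that for every $\Sigma\in\frac12(I+\mathcal W)$ there is $S\in\mathcal T$ with $\E N(Sg_\Sigma)\le1$. Let $M\ge C\nu^{15}\delta^4$, where $C\ge100$ is a sufficiently large absolute constant. Then, for some $k<M$,
\begin{equation}\label{eq:good}
\omega_k\le8.5\,\nu\qquad\text{and}\qquad\E\tau(S_kg_{\Sigma_k})\le3.2 .
\end{equation}
For this $k$, there is $u\in y+L$ such that $u+S_kz/(10\sqrt\nu)\in K$ whenever $zz^T\in\mathcal W$.
\end{lemma}

\begin{proof}
Gaussian integration by parts gives, for $X\succeq0$,
\begin{equation}\label{eq:heat}
\frac{d}{dt}\phi(\Sigma+tX,S)=\frac12\Tr\big(W(\Sigma+tX,S)X\big)\ge0 .
\end{equation}
So $\Gamma_k$ is nondecreasing. Since $\Sigma_M\in\frac12(I+\mathcal W)$, the hypothesis and Lemma \ref{lem:f}(a) give
\begin{equation}\label{eq:gamma}
0\le\Gamma_0\le\dots\le\Gamma_M\le2.01\,\nu .
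\end{equation}

We next show that consecutive iterates are close. By Lemma \ref{lem:f}(b), $\|W(\Sigma,S)\|\le4\nu^4$ for $S\in\mathcal T$. Hence \eqref{eq:heat} yields
\[
0\le\phi(\Sigma_{k+1},S)-\phi(\Sigma_k,S)\le\nu^4\delta/M\qquad(S\in\mathcal T).
\]
Thus both $S_k$ and $S_{k+1}$ minimize $\phi(\Sigma_k,\cdot)$ up to an error $2\nu^4\delta/M$. The quadratic term makes this function strongly convex, so
\[
\|S_{k+1}-S_k\|_F=O(\nu^{5/2}\delta^{1/2}M^{-1/2}).
\]
For $\Sigma$ on the segment $[\Sigma_k,\Sigma_{k+1}]$, write $g_\Sigma=g_{\Sigma_k}+g'$ with an independent Gaussian vector $g'$ satisfying $\E\|g'\|^2\le\delta/M$. Since $\Tr\Sigma_k\le\delta$, we get
\[
\E\|S_{k+1}g_\Sigma-S_kg_{\Sigma_k}\|=O(\nu^{5/2}\delta M^{-1/2}).
\]
Lemma \ref{lem:f}(b) now gives $\|W(\Sigma,S_{k+1})-W_k\|=O(\nu^{15/2}\delta M^{-1/2})$. For large $C$ this is at most $0.1/\delta$, and therefore $\Tr(W(\Sigma,S_{k+1})X_k)\ge\omega_k-0.2$.

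Integrating \eqref{eq:heat} along the segment, we obtain
\[
\Gamma_{k+1}+M^{-2}\ge\phi(\Sigma_{k+1},S_{k+1})\ge\phi(\Sigma_k,S_{k+1})+\frac{\omega_k-0.2}{4M}\ge\Gamma_k+\frac{\omega_k-0.2}{4M}.
\]
Sum over $k<M$ and use \eqref{eq:gamma}. Some $k$ then has $\omega_k\le8.04\,\nu+0.2+4/M\le8.5\,\nu$.

For this $k$, let $h=S_kg_{\Sigma_k}$ and $\bar\tau=\E\tau(h)$. By \eqref{eq:gamma}, $\E f(h)\le2.02\,\nu$. Lemma \ref{lem:f}(a) and Jensen's inequality give $\bar\tau-1-\ln\bar\tau\le1.01$, so $\bar\tau\le3.2$. This proves \eqref{eq:good}.

Finally, if $zz^T\in\mathcal W$, then $z^TW_kz\le8.5\,\nu$. Lemma \ref{lem:f}(c) gives $\bar u+S_kz/\sqrt{8.5\,\nu}\in K$. Since $3.2\sqrt{8.5}<10$, the point $u=\bar u/\bar\tau$ has the required property.
\end{proof}

\begin{theorem}[\textbf{Lower and upper bounds for the adjustable radius}]\label{th:main}
Let $K$ have a $\nu$-barrier.
\begin{itemize}
\item[\rm(a)] Under interval uncertainty, if some rule for \eqref{eq:model} is feasible at level $\alpha$, then some affine rule is feasible at level $\alpha/\Theta(\nu)$.
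\item[\rm(b)] For problem $(P)$, with any sets $I_j$ and any $r\in\R^m_+$,
\[
F_r^{\aff}\subseteq F_r^{\adj}\subseteq F^{\aff}_{r/\Theta(\nu)},\qquad\text{and hence}\qquad
\rho^{\aff}\le\rho^{\adj}\le\Theta(\nu)\,\rho^{\aff}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Three comments precede the proof.
\begin{itemize}
\item (Standard cones) The factor is $O(\sqrt q\log2q)$ for $S_+^q$ and $O(\sqrt k\log2k)$ for a product of $k$ second-order cones. By (a), the latter bound also holds for $k$ linear inequalities under interval uncertainty, with no sign conditions.
\item (Optimal values) The inclusions preserve $x$, and so they preserve the cost $c^Tx$. A worst-case linear recourse cost can be written as one more row with $r_i=0$.
\item (Regularity) The theorem needs no strict feasibility and no continuity or measurability of the rules.
\end{itemize}
\end{remark}

\begin{proof}
Part (b) follows from (a) and Proposition \ref{prop:red}. In (a), we may take $\alpha=1$ after replacing $D$ by $\alpha D$. We use the given rule only at the vertices of the cube.

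\emph{Case 1: \eqref{eq:reg} holds.} Put $\beta=\sqrt{2/\pi}/\kappa$ and
\begin{equation}\label{eq:TW}
\mathcal T=\{S\in\beta\mathcal S:\|S\|_F\le\nu\},\qquad\mathcal W=\{X\succeq0:X_{ii}=1\text{ for all }i\}.
\end{equation}
We verify the hypothesis of Lemma \ref{lem:cont}. Let $\Sigma\in\frac12(I+\mathcal W)$, $g=g_\Sigma$ and $z=(\sign g_i)_i$. Define
\[
\sigma(g):=\tfrac12\big(s(z)-s(-z)\big)=Dz+\tfrac12B\big(v(z)-v(-z)\big).
\]
The point $u=\frac12(s(z)+s(-z))$ lies in $y+L$ and satisfies $u\pm\sigma(g)\in K$. So $N(\sigma(g))\le1$.

The vector $g$ is the sum of a linear function of $P_jg$ and a centered Gaussian vector independent of $P_jg$. Hence the projection of any bounded function of $P_jg$ onto the linear functions of $g$ depends only on $P_jg$. This applies to the $j$th component of $v(z)-v(-z)$. In the same way, since $\Sigma_{ii}=1$, the projection of $\sign g_i$ is $\sqrt{2/\pi}\,g_i$. Therefore the regression matrix of $\sigma(g)$ satisfies
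\begin{equation}\label{eq:R}
R\in\sqrt{2/\pi}\,\mathcal S .
\end{equation}
By Lemma \ref{lem:pisier} and $\Sigma\succeq I/2$, we have $\|R\|_F\le\sqrt2\,\nu$ and $\E N(Rg)\le\kappa$. So $S=R/\kappa$ lies in $\mathcal T$ and $\E N(Sg)\le1$, as required.

Every vertex $z$ of the cube has $zz^T\in\mathcal W$. By Lemma \ref{lem:cont} and convexity, the affine rule with slack $u+(S_k/\beta)z$ is feasible at level
\begin{equation}\label{eq:level}
\frac{\beta}{10\sqrt\nu}\ge\frac1{38\sqrt\nu\,\log_2(4\nu)} .
\end{equation}

\emph{Case 2: the general case.} Fix $e\in\inte K$ and $e^*\in\inte K^*$, and choose a number $\Lambda$ larger than $\max_z(e^*)^Ts(z)$, the maximum being over the vertices. For $\varepsilon\in(0,1)$, consider the model system with slack
\[
\big(s(z)+\varepsilon e,\ \Lambda-(e^*)^Ts(z)\big)\in K\times\R_+ .
\]
This cone has a $(\nu+1)$-barrier, and the given rule remains feasible at the vertices. The first condition in \eqref{eq:reg} holds because $e^*$ is positive on $K\setminus\{0\}$. The second follows by averaging the new slacks at two opposite vertices.

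Case 1 gives $u_\varepsilon\in y+L$ and $S_\varepsilon\in\mathcal S$ such that
\[
u_\varepsilon+S_\varepsilon z+\varepsilon e\in K,\qquad(e^*)^T(u_\varepsilon+S_\varepsilon z)\le\Lambda\qquad\text{for all }z\in Z/\Theta(\nu).
\]
These conditions bound $(u_\varepsilon,S_\varepsilon)$ uniformly in $\varepsilon$. Any limit point as $\varepsilon\to0$ lies in the closed set $(y+L)\times\mathcal S$ and gives the required affine rule.
\end{proof}

The next example, in the spirit of \cite{BG}, shows that the order $\sqrt\nu$ is necessary.

\begin{example}[\textbf{Tightness up to the logarithm}]\label{ex:sharp}
Let $d$ be a power of two and let $H$ be an orthogonal $d\times d$ matrix with entries $\pm d^{-1/2}$. The cone
\[
K=\Big\{(t,\xi,\eta)\in\R\times\R^d\times\R^d:\ |(H\xi)_i|\le\eta_i\text{ for all }i,\ \ \sum_i\eta_i\le d\,t\Big\}
\]
has a $\nu$-barrier with $\nu=2d+1$. Let $\overline A=0$, $\overline b=-(1,0,0)$ and $Bv=-(0,0,v)$, and let every $v_j$ observe all rows.

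Take $x=0$. At radius $1/2$, the slack $(t,\xi,\eta)$ satisfies $\|H\xi\|_1\le\sqrt d\,\|\xi\|\le d/2\le d\,t$, and $v$ can be chosen so that $\eta_i=|(H\xi)_i|$. Hence $\rho^{\adj}\ge1/2$.

Now let an affine rule be feasible at radius $\alpha$. Averaging over the two perturbations of $b$ with $\xi=\pm\alpha(\sign H_{ij})_j$ shows that $\eta_i\ge\alpha\sqrt d$ at the nominal data. There $\sum_i\eta_i\le d$, so $\alpha\le d^{-1/2}$. Thus $\rho^{\adj}\ge\sqrt{(\nu-1)/8}\;\rho^{\aff}$.
\end{example}

\subsection*{Other Uncertainty Sets}

The paper \cite{GJL} also asks about polytopes and their intersections with balls. For a convex body $Z=-Z$ with gauge $\|\cdot\|_Z$, put
\[
\mathcal W_Z:=\operatorname{conv}\{zz^T:z\in Z\},\qquad\gamma(Z):=\max_{\Sigma\in\mathcal W_Z}\E\|g_\Sigma\|_Z\ge\sqrt{2/\pi}.
\]

\begin{theorem}[\textbf{Symmetric uncertainty sets and linear observations}]\label{th:sets}
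Let $K$ have a $\nu$-barrier and let the $P_j$ be arbitrary linear maps. If a bounded Borel rule for \eqref{eq:model} is feasible at level $\alpha$, then an affine rule is feasible at level $\alpha/(4\gamma(Z)\Theta(\nu))$. If $Z=\{z:z^TQ_iz\le1,\ i=1,\dots,k\}$ with all $Q_i\succeq0$, then $\gamma(Z)\le2\sqrt{\ln(2k)}$.
\end{theorem}

\begin{proof}
Let $\alpha=1$ and $\gamma=\gamma(Z)$, and assume \eqref{eq:reg} first. Choose coordinates in $\R^d$ so that $I\in\mathcal W:=\mathcal W_Z$. The set
\[
\mathcal E:=\{R\in\R^{m\times d}:u+RZ\subseteq K\text{ for some }u\in y+L\}
\]
is compact, convex and symmetric. Put $\beta=1/(4\gamma\kappa)$ and $\mathcal T=\{S\in\beta(\mathcal S+2\mathcal E):\|S\|_F\le\nu\}$.

Let $\Sigma\in\frac12(I+\mathcal W)$, and let $\psi$ be the density of $\zeta=g_\Sigma/(2\gamma)$. Put $\chi(z)=\max\{1-\|z\|_Z,0\}$, so that $\mu:=\E\chi(\zeta)\ge1/2$. Let $s_{\rm o}$ and $s_{\rm e}$ be the odd and even parts of $s$ on $Z$, extended by zero. As before, $N(s_{\rm o})\le1$. The regression matrix of $\chi(\zeta)s_{\rm o}(\zeta)$ on $\zeta$ is
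\[
R=-\int\chi s_{\rm o}\nabla\psi^T=-\int s_{\rm o}\nabla(\chi\psi)^T+\int s_{\rm o}\nabla\chi^T\,\psi .
\]
The first term on the right lies in $\mu\mathcal S$. Indeed, $-\int z\,\nabla(\chi\psi)^T=\mu I$, and a bounded function of $P_jz$ integrates to zero against the derivative of $\chi\psi$ in any direction of $\ker P_j$.

The second term lies in $\mathcal E$. Indeed, $|\nabla\chi^Tz|\le1$ almost everywhere for each $z\in Z$, and $s_{\rm e}+\theta s_{\rm o}\in K$ for $|\theta|\le1$. So we may take $u=\E s_{\rm e}(\zeta)+\mathbb P(\zeta\notin Z)\,u_0$.

Thus $R/\mu\in\mathcal S+2\mathcal E$. By Lemma \ref{lem:pisier}, the matrix $S=\beta R/\mu$ lies in $\mathcal T$ and satisfies $\E N(Sg_\Sigma)\le1$.

Put $a=\beta/(10\sqrt\nu)$. Lemma \ref{lem:cont} gives $u\in y+L$, $S'\in\mathcal S$ and $R'\in\mathcal E$ with $u+a(S'+2R')z\in K$ for all $z\in Z$. Choose $u'\in y+L$ with $u'+R'Z\subseteq K$. Adding $2a(u'-R'z)\in K$ gives $u+2au'+aS'z\in K$. Hence an affine rule is feasible at level $a/(1+2a)$, whose reciprocal is at most $122\,\gamma\sqrt\nu\log_2(4\nu)$. Since the given rule is bounded, Case 2 of the preceding proof removes \eqref{eq:reg}, with $\nu+1$ in place of $\nu$ and the supremum over $Z$ in place of the maximum over vertices.

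For the last claim, $\Sigma\in\mathcal W_Z$ implies $\Tr(Q_i\Sigma)\le1$, and so $\E\exp(g_\Sigma^TQ_ig_\Sigma/4)\le\sqrt2$. Jensen's inequality gives $\E\|g_\Sigma\|_Z^2\le4\ln(\sqrt2\,k)$.
\end{proof}

\section{Computing the Adjustable Radius of Robust Feasibility}

Theorem \ref{th:main} does not by itself give an algorithm, since $\rho^{\aff}$ is hard to compute for general cones (Theorem \ref{th:hard}). Its proof, however, can be carried out with the same factor.

We work in real arithmetic. A \emph{basic step} is an arithmetic operation or square root, a Gaussian sample, an evaluation of $\nabla\Phi$ and $\nabla^2\Phi$, or the exact solution of one of two kinds of convex problems. The first kind is the minimization of a self-concordant function, namely the computation of $u_0$ or $u(h)$. The second is the semidefinite program
\begin{equation}\label{eq:sdp}
\max\{\Tr(WX):X\succeq0,\ X_{ii}=1,\ i=1,\dots,m\}.
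\end{equation}

\begin{theorem}[\textbf{Computable bounds for the adjustable radius}]\label{th:alg}
Let $K$ have a $\nu$-barrier. Assume strict feasibility, that is, $\overline Ax+\overline b+Bv\in-\inte K$ for some $(x,v)$. Assume also bounded recourse, that is, $B\R^p\cap K=\{0\}$. There is a randomized algorithm that uses a number of basic steps polynomial in $m,n,p,\nu$ and returns a number $\hat\rho$, a point $x\in F^{\aff}_{\hat\rho1_m}$ and a corresponding affine rule. With probability at least $0.9$,
\[
\hat\rho\le\rho^{\aff}\le\rho^{\adj}\le\Theta(\nu)\,\hat\rho .
\]
\end{theorem}

\begin{proof}
Treat $w=(x',t)\in\R^{n+1}$ as recourse variables that observe nothing, and consider the model system
\[
-(\overline Ax'+\overline bt+z+Bv(z))\in K,\qquad\|w\|\le1,\qquad t\ge0,
\]
with $Z=[-1,1]^m$. Its cone is the product of $K$, a second-order cone and $\R_+$. In the rest of the proof, the notation of Section 3 refers to this system, whose barrier parameter is $\nu'=\nu+3$. The assumptions imply \eqref{eq:reg}.

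Let $\alpha^*$ be the supremum of the feasible levels. Taking $w=(x,1)/\|(x,1)\|$ and arguing as in Proposition \ref{prop:red}(a) shows that $\alpha^*\ge\rho^{\adj}$. Conversely, an affine rule that is feasible at level $\alpha$ with $t>0$ gives $x'/t\in F^{\aff}_{\alpha1_m}$: substitute $z_i=\Delta_i^Tw$ and divide by $t$. Every rule constructed below has its nominal slack in the interior of the cone, so $t>0$.

Let $S^\circ$ minimize $\|S\|_F$ over $\mathcal S$, and put $\mu=\|S^\circ\|_F$. Then $\mu>0$, because $B$ is not onto. By (B1), the slack $u_0+S^\circ z$ is feasible at level $1/(\mu\sqrt m)$. By \eqref{eq:R} and Lemma \ref{lem:pisier} with $\Sigma=I$, we have $\alpha^*\le2\nu'/\mu$. So a known geometric grid of $O(\log(m\nu'))$ values contains an $\alpha$ with $\alpha^*/1.05\le\alpha<\alpha^*$.

For each grid value $\alpha$, put $\beta=\alpha\sqrt{2/\pi}/\kappa$ and define $\mathcal T$ and $\mathcal W$ by \eqref{eq:TW}. If $\mathcal T\ne\emptyset$, run the procedure of Lemma \ref{lem:cont} as follows.

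In Step 1, use the projected stochastic gradient method. After $J$ iterations, its expected error is $O(J^{-1/2})$ times the product of the diameter of the feasible set and a root mean square bound on the stochastic gradients \cite{NJLS}. Here $\mathcal T$ is a Euclidean ball in an affine space, of radius at most $\nu'$. By Lemma \ref{lem:f}(b), the stochastic gradient $\nabla f(Sg)g^T+S/(50\nu')$ has root mean square $O(\nu'\sqrt m)$. By Markov's inequality, polynomially many iterations give accuracy $M^{-2}$ with failure probability at most $1/(20(M+1))$.

In Step 2, draw samples of $h=S_kg_{\Sigma_k}$. Let $\hat u$, $\hat\tau$ and $\hat W$ be the sample means of $u(h)$, $\tau(h)$ and $S_k^T\nabla^2f(h)S_k$. By Lemma \ref{lem:f}(a),(b) and Chebyshev's inequality, polynomially many samples give
\[
\|\hat W-W_k\|\le\frac1{20m},\qquad|\hat\tau-\E\tau(h)|\le0.1,
\]
with the same failure probability. Solve \eqref{eq:sdp} for $\hat W$, and call the solution $X_k$ and the value $\hat\omega$. When the estimates hold, $X_k$ meets the requirement of Step 2.

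Apply Lemma \ref{lem:f}(c) to the empirical distribution. Whether or not the estimates hold, the slack $\hat u/\hat\tau+(S_k/\beta)z$ is feasible at level $\beta/(\hat\tau\sqrt{\hat\omega})$. We return the rule with the largest level among these rules and $u_0+S^\circ z$.

For the grid value with $\alpha^*/1.05\le\alpha<\alpha^*$, the hypothesis of Lemma \ref{lem:cont} holds by the proof of Theorem \ref{th:main}. With probability at least $0.9$, all steps of that run succeed. Then \eqref{eq:good} gives an iteration with $\hat\omega\le9\nu'$ and $\hat\tau\le3.3$. Its level is at least $\beta/(10\sqrt{\nu'})$. By \eqref{eq:level} and $1.05\cdot38<40$, this is at least $\alpha^*/\Theta(\nu)$.
\end{proof}

We have not optimized the constants or the degree of the polynomial, and both are large. The next theorem, in the Turing model, shows that the factor is close to optimal already for the static radius of \cite{GJL}.

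\begin{theorem}[\textbf{Hardness of approximating the radius}]\label{th:hard}
Fix an integer $k\ge5$ and let $\nu=8000k^2$. Consider strictly feasible programs with $B=0$ whose cone is given by a polynomial-time routine that tests membership and evaluates the gradient and Hessian of a $\nu$-barrier. It is NP-hard to distinguish $\rho^{\adj}\ge1/2$ from $\rho^{\adj}<2/k$. In particular, it is NP-hard to approximate the RRF within the factor $\sqrt\nu/360$.
\end{theorem}

\section{Conclusions}

For conic programs with fixed recourse and row-wise ball uncertainty, the barrier parameter alone controls the loss from affine decision rules. The worst-case loss has order $\sqrt\nu$, up to a logarithm, regardless of the number of stages or of who observes what. Under strict feasibility and bounded recourse, this guarantee is reached by solving polynomially many convex problems.

Several questions remain. We do not know whether the logarithm is needed. Theorem \ref{th:sets} is an existence result, and an algorithm with the same factor would be of interest. Uncertain recourse matrices and asymmetric uncertainty sets are not covered, since taking the odd part of a rule uses both fixed recourse and symmetry.

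\appendix
\section*{Appendix: Proof of Theorem \ref{th:hard}}

We cut a ball by slabs that encode the satisfying assignments of a formula. Hidden modifications of a ball are a standard source of oracle lower bounds for radii \cite{BGKKLS}. The use of list decoding to turn such constructions into computational hardness is due to Dobzinski and Vondr\'ak \cite{DV}.

\medskip\noindent\emph{The barrier.} Let $U$ be a finite set of unit vectors whose pairwise inner products are at most $1/(2k^2)$ in absolute value, and let
\[
Q=\{z:\|z\|\le1,\ |a^Tz|\le2/k\text{ for all }a\in U\}.
\]
The Gram matrix of at most $2k^2$ vectors of $U$ has norm less than $2$. Hence, for $\|z\|\le1$, the set $U_z=\{a\in U:|a^Tz|\ge1/k\}$ has fewer than $2k^2$ elements, and $\sum_{a\in U_z}(a^T\xi)^2\le2\|\xi\|^2$ for all $\xi$.

For $|t|<2$, put $\theta=\max\{|t|-1,0\}$ and $\varphi(t)=-\ln(1-\theta^4)$. This function is $C^3$. With $p_1=4\theta^3/(1-\theta^4)$ and $p_2=12\theta^2/(1-\theta^4)$,
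\[
|\varphi'|=p_1,\qquad\varphi''=p_1^2+p_2\ge\frac{12\theta^2}{(1-\theta^4)^2},\qquad|\varphi'''|=2p_1^3+3p_1p_2+\frac{24\theta}{1-\theta^4}.
\]
So $(\varphi')^2\le\varphi''$ and $|\varphi'''|\le2(\varphi'')^{3/2}+7(\varphi'')^{1/2}\le2(\varphi''+3)^{3/2}$. Define
\[
G(z)=-8k^2\ln(1-\|z\|^2)+\sum_{a\in U}\varphi(k\,a^Tz).
\]
Only the vectors in $U_z$ contribute to the sum and its derivatives. Let $G_1$ and $G_2$ be the second derivatives of the two terms in a direction $\xi$, so that $G_1\ge16k^2\|\xi\|^2$. Since $-\ln(1-\|z\|^2)$ is a self-concordant barrier with parameter $1$,
\begin{align*}
|\nabla^3G[\xi,\xi,\xi]|&\le2(G_1/2)^{3/2}+2(G_2+6k^2\|\xi\|^2)^{3/2}\le2(G_1+G_2)^{3/2},\\
|\nabla G^T\xi|&\le\sqrt{8k^2G_1}+\sqrt{2k^2G_2}\le\sqrt{10k^2(G_1+G_2)}.
\end{align*}
Thus $G$ is a self-concordant barrier for $Q$ with parameter $\vartheta=10k^2$. By \cite[Proposition 5.1.4]{NN}, the function $400(G(z/t)-2\vartheta\ln t)$ is an $800\vartheta$-barrier for the cone $\{(t,z):t\ge0,\ z\in tQ\}$.

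\medskip\noindent\emph{The code.} Take a Boolean formula with $n_0$ variables, and let $q$ be the least power of $4$ above $128k^6n_0$. Identify an assignment with the polynomial $P$ over $\mathbb F_q$ of degree less than $n_0$ that has these coefficients. Let $\operatorname{tr}:\mathbb F_q\to\mathbb F_2$ be the trace, and define a unit vector $a_P\in\R^{q^2}$ by
\[
a_P(i,j)=q^{-1}(-1)^{\operatorname{tr}(jP(i))},\qquad i,j\in\mathbb F_q .
\]
For $P\ne P'$, the inner product $a_P^Ta_{P'}$ is the fraction of points where $P$ and $P'$ agree, which is at most $n_0/q\le1/(2k^2)$. Let $U$ consist of the vectors $a_P$ of the satisfying assignments.

We show that $U_z$ can be listed in polynomial time for rational $z$ with $\|z\|\le1$. Put $\hat z(i,l)=q^{-1/2}\sum_jz(i,j)(-1)^{\operatorname{tr}(jl)}$. Then $\|\hat z\|\le1$ and
\[
a_P^Tz=q^{-1/2}\sum_i\hat z(i,P(i)).
\]
The set $\Omega=\{(i,l):|\hat z(i,l)|\ge1/(2k\sqrt q)\}$ has at most $4k^2q$ points, and the terms outside $\Omega$ contribute at most $1/(2k)$ to $|a_P^Tz|$. So, if $|a_P^Tz|\ge1/k$, the Cauchy--Schwarz inequality shows that the graph of $P$ contains at least $q/(4k^2)>\sqrt{2n_0|\Omega|}$ points of $\Omega$.

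The Guruswami--Sudan algorithm \cite{GS} lists all polynomials of degree at most $n_0$ that pass through more than $\sqrt{n_0|\Omega|}$ points of $\Omega$, in time polynomial in $q$ and $|\Omega|$. Testing each candidate gives $U_z$. Hence membership in $Q$ and the derivatives of $G$ are computable in polynomial time.

\medskip\noindent\emph{The program.} Let $K=\{(t,z):t\ge0,\ z\in qtQ\}$, $\overline A=0$, $\overline b=-(1,0)$ and $B=0$. This program is strictly feasible, and $K$ has a $\nu$-barrier with the required routine.

If the formula is unsatisfiable, then $K=\{(t,z):\|z\|\le qt\}$, and $x=0$ is robust feasible at radius $1/2$. If it is satisfiable, take $a\in U$. At radius $\alpha$, a perturbation of $b$ alone produces the slack $(1-\alpha,\alpha qa)$. This slack lies in $K$ only if $\alpha\le2(1-\alpha)/k$, so the radius is at most $2/(k+2)$. The ratio between the two cases exceeds $k/4>\sqrt\nu/360$. \qed

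\begin{thebibliography}{99}
\small
\bibitem{BEN} Ben-Tal, A., El Ghaoui, L., Nemirovski, A.: Robust Optimization. Princeton University Press (2009)
\bibitem{BGGN} Ben-Tal, A., Goryashko, A., Guslitzer, E., Nemirovski, A.: Adjustable robust solutions of uncertain linear programs. Math. Program. 99 (2004)
\bibitem{BN} Ben-Tal, A., Nemirovski, A.: On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. SIAM J. Optim. 12 (2002)
\bibitem{BG} Bertsimas, D., Goyal, V.: On the power and limitations of affine policies in two-stage adaptive optimization. Math. Program. 134 (2012)
\bibitem{BIP} Bertsimas, D., Iancu, D.A., Parrilo, P.A.: Optimality of affine policies in multistage robust optimization. Math. Oper. Res. 35 (2010)
\bibitem{BM} Bourgain, J., Milman, V.D.: New volume ratio properties for convex symmetric bodies in $\R^n$. Invent. Math. 88 (1987)
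\bibitem{BGKKLS} Brieden, A., Gritzmann, P., Kannan, R., Klee, V., Lov\'asz, L., Simonovits, M.: Deterministic and randomized polynomial-time approximation of radii. Mathematika 48 (2001)
\bibitem{DV} Dobzinski, S., Vondr\'ak, J.: From query complexity to computational complexity. Proc. 44th ACM STOC (2012)
\bibitem{EG} El Housni, O., Goyal, V.: On the optimality of affine policies for budgeted uncertainty sets. Math. Oper. Res. 46 (2021)
\bibitem{GBR} Gattami, A., Bernhardsson, B., Rantzer, A.: Robust team decision theory. IEEE Trans. Automat. Control 57 (2012)
\bibitem{GJL} Goberna, M.A., Jeyakumar, V., Li, G.: Calculating radius of robust feasibility of uncertain linear conic programs via semidefinite programs. arXiv:2007.07599 (2020)
\bibitem{GJLV} Goberna, M.A., Jeyakumar, V., Li, G., Vicente-P\'erez, J.: Robust solutions to multi-objective linear programs with uncertain data. European J. Oper. Res. 242 (2015)
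\bibitem{GS} Guruswami, V., Sudan, M.: Improved decoding of Reed--Solomon and algebraic-geometry codes. IEEE Trans. Inform. Theory 45 (1999)
\bibitem{LST} Liers, F., Schewe, L., Th\"urauf, J.: Radius of robust feasibility for mixed-integer problems. INFORMS J. Comput. 34 (2022)
\bibitem{Maurey} Maurey, B.: Un th\'eor\`eme de prolongement. C. R. Acad. Sci. Paris S\'er. A 279 (1974)
\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19 (2009)
\bibitem{Nes98} Nesterov, Yu.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. 9 (1998)
\bibitem{Nes18} Nesterov, Yu.: Lectures on Convex Optimization, 2nd edn. Springer (2018)
\bibitem{NN} Nesterov, Yu., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
\bibitem{Pisier} Pisier, G.: The Volume of Convex Bodies and Banach Space Geometry. Cambridge University Press (1989)
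\bibitem{Radner} Radner, R.: Team decision problems. Ann. Math. Statist. 33 (1962)
\end{thebibliography}

\end{document}
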